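# How Far Does the Sinkhorn Plan Travel? Sharp Bounds on Sparsity Pattern Reuse in Entropic-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse solvers for entropic-regularized optimal transport keep the largest entries of the current plan, and pay for a symbolic analysis whenever this pattern is replaced. The cuRegOT solver reuses patterns, motivated by an experiment in which the Sinkhorn plan changes slowly. We ask how far that plan can travel during an entire run, measured by the sum of the $\ell_1$ distances between consecutive row-normalized plans. For a uniform target on $m$ points, the worst case is exactly $m-1$, over all costs, regularization parameters and initializations. For general targets it is $\Theta(2^m)$, although the trajectory always stays within $\delta$ of a path of length $O(m/\delta)$. For costs in $[0,1]$, regularization $\eta$ and unrestricted problem size, it is $\Theta(\sqrt{\eta^{-1}\log\eta^{-1}})$, including the logarithm. Consequently, at any fixed tolerance, $O(\min\{m,\sqrt{\eta^{-1}\log\eta^{-1}}\})$ sparsity patterns serve the whole infinite run, and $\Omega(\min\{m,\eta^{-1/2}\})$ can be necessary.

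## 1 Introduction

Entropic regularization is a standard way to make optimal transport (OT) computable at scale (Cuturi, 2013). Given a cost matrix $M\in\mathbb R^{n\times m}$, positive probability vectors $a,b$, and $\eta>0$, one solves
$$
\min_{P\ge0,\;P\mathbf 1=a,\;P^\top\mathbf 1=b}\ \langle P,M\rangle+\eta\sum_{i,j}P_{ij}(\log P_{ij}-1).
$$
A dual vector $\beta\in\mathbb R^m$ determines a plan with row sums $a$, and its column sums:
$$
T(\beta)_{ij}=a_i\frac{e^{(\beta_j-M_{ij})/\eta}}{\sum_l e^{(\beta_l-M_{il})/\eta}},\qquad c(\beta)=T(\beta)^\top\mathbf 1 .
$$
The Sinkhorn algorithm iterates the map $\mathcal S(\beta)=\beta+\eta\log(b/c(\beta))$ from some $\beta^0$. We write $T_k=T(\beta^k)$ and $c_k=c(\beta^k)$.

The plan is also the off-diagonal block of the dual Hessian, and several Newton-type methods sparsify it (Tang et al., 2024; Tang and Qiu, 2024; Wang and Qiu, 2025). Each new sparsity pattern requires a serial symbolic analysis before Cholesky factorization. For this reason cuRegOT (Qiu, 2026) keeps a pattern for several iterations. Its convergence theorem shows that this is safe. The evidence that an old pattern remains *accurate* is a sequence of pictures of the Sinkhorn plans, in Appendix A.2 of that paper.

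This article asks what holds in general behind those pictures. How large can the **length**
$$
\Lambda=\sum_{k\ge0}\|T_{k+1}-T_k\|_1
$$
be, and how many patterns can one run require? Here $\|\cdot\|_1$ is the entrywise norm.

Convergence rates give a poor answer. They bound a step by the marginal errors of its two half-steps, and the sum of these errors can be of order $1/\eta$ already for $m=2$. We show that the two half-steps largely cancel, and determine what remains.

| Class of instances | Supremum of $\Lambda$ | Result |
|---|---|---|
| $m$ columns, uniform $b$, everything else arbitrary | $m-1$ | Theorem 5.1 |
| $m$ columns, everything else arbitrary | $\Theta(2^m)$ | Theorem 5.2 |
| $0\le M\le1$, given $\eta$, any size | $\Theta(\sqrt{\eta^{-1}\log\eta^{-1}})$ | Theorem 5.4 |

The exponential length in the second row comes from oscillations of tiny amplitude (Theorem 5.3). The number of patterns is therefore linear in $m$ for all marginals (Theorem 5.5).

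## 2 Related Work

**Convergence of the Sinkhorn algorithm.** Sublinear rates with polynomial dependence on $1/\eta$ are due to Altschuler et al. (2017), Dvurechensky et al. (2018), Léger (2021), and Ghosal and Nutz (2022). The upper bound in Theorem 5.4 uses their dual-gap estimates, which we rederive. Berman (2020) identifies a parabolic limit for smooth problems. For a fixed discrete problem, Wang (2026) proves that the potentials converge as $\eta\to0$ to a piecewise linear "cold" dynamics with finitely many phases. Two of our lower bounds construct trajectories of this dynamics. We know of no earlier bound on $\Lambda$ that depends on $m$ alone, or that is dimension-free and $o(1/\eta)$.

**Averaging systems.** The closest technique is that of Brossard and Leuridan (2016). They express successive marginal ratios through stochastic matrices, and prove that suitable products of such matrices have finite variation. Their Lemma 14 bounds $\gamma\|\Gamma x-x\|_1$ by the decrease of $\sum_{j,l}|x_j-x_l|$, for doubly stochastic $\Gamma$ with diagonal at least $\gamma$. We use the same potential in Theorem 5.1. There it controls the movement of the whole plan rather than of a marginal, with no $\gamma$ and with the optimal constant. Sorted partial sums also appear as potentials in Hendrickx and Tsitsiklis (2013), and total movement in averaging systems is the subject of Chazelle (2011).

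**Path length and sparsity.** Gupta et al. (2021) bound Euclidean path lengths of gradient descent. Their bounds scale with the distance between the initial point and the solution, and do not cover Sinkhorn plans. As in their sharp $\sqrt{\log\kappa}$ bound for quadratics, our logarithm comes from coordinates moving on separate time scales. Schmitzer (2019) refreshes truncated Sinkhorn kernels according to the drift of the scaling vectors, whereas we measure the drift of the plan.

## 3 Motivation and Preliminaries

### 3.1 Admissible Sparsity Patterns

Apart from one redundant coordinate, the dual Hessian is
$$
H=\eta^{-1}\begin{bmatrix}\operatorname{diag}(T\mathbf 1)&T\\T^\top&\operatorname{diag}(T^\top\mathbf 1)\end{bmatrix}.
$$
Its sparsification $H_\Omega$ keeps the diagonal and the entries of $T$ indexed by a pattern $\Omega$. Writing $T(\Omega)=\sum_{(i,j)\in\Omega}T_{ij}$, we have
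$$
\|H-H_\Omega\|_1/\|H\|_1=\tfrac12\,(1-T(\Omega)).
$$
Fix a budget $K$. We call a pattern of size at most $K$ **$\delta$-admissible** for $T$ if
$$
T(\Omega)\ge\max_{|\Omega'|\le K}T(\Omega')-\delta .
$$
If $\Omega$ is the top-$K$ pattern of another plan $T'$, then for every $|\Omega'|\le K$,
$$
T(\Omega')-T(\Omega)\le (T-T')(\Omega'\setminus\Omega)+(T'-T)(\Omega\setminus\Omega')\le\|T-T'\|_1. \tag{1}
$$
So a pattern remains admissible until the plan has moved by $\delta$.

### 3.2 One Sinkhorn Step as an Averaging Step

Let $T,T^+$ be consecutive plans, with column sums $c,c^+$. Put
$$
r=c/b,\quad Q=T\operatorname{diag}(r)^{-1},\quad \rho=Q\mathbf 1,\quad W=Q^\top\operatorname{diag}(\rho)^{-1}Q,\quad \Gamma=\operatorname{diag}(b)^{-1}W .
$$
If $(I,J)$ has law $Q$, then $s_i:=a_i/\rho_i=\mathbb E[r_J\mid I=i]$, and
$$
T_{ij}=Q_{ij}r_j,\qquad T^+_{ij}=Q_{ij}s_i,\qquad r^+:=c^+/b=\Gamma r. \tag{2}
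$$
The matrix $\Gamma$ is stochastic and self-adjoint for $\langle x,y\rangle_b=\sum_jb_jx_jy_j$, with spectrum in $[0,1]$. Since $s_i$ is an average of $r$, column $j$ moves by
$$
\|T^+_{\cdot j}-T_{\cdot j}\|_1=\sum_iQ_{ij}|r_j-s_i|\le\sum_lW_{jl}|r_j-r_l|. \tag{3}
$$

Let $D_k=\mathrm{KL}(c_k\|b)$, and let $\rho_k$ denote $\rho$ at step $k$. By (2), $\mathrm{KL}(T_k\|T_{k+1})=D_k-\mathrm{KL}(a\|\rho_k)$. Data processing applied to $(T^+,Q)$, followed by Pinsker's inequality, gives
$$
D_{k+1}\le \mathrm{KL}(a\|\rho_k),\qquad \|T_{k+1}-T_k\|_1^2\le2(D_k-D_{k+1}). \tag{4}
$$

## 4 Method: Rules for Refreshing the Pattern

A *refresh* replaces the stored pattern by the top-$K$ pattern of the current plan. We analyze two rules, both starting from the top-$K$ pattern of $T_0$.

- The **on-demand rule** refreshes when the stored pattern ceases to be $\delta$-admissible.
- The **periodic rule**, which is the schedule of cuRegOT, refreshes every $S$ iterations.

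Admissibility can also be certified from the marginals alone. By (1), (4) and the Cauchy–Schwarz inequality, a pattern computed at step $k$ is admissible at step $k'>k$ whenever
$$
2(k'-k)(D_k-D_{k'})\le\delta^2. \tag{5}
$$

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Bounds Independent of the Cost and the Regularization

For $x\in\mathbb R^m$, let $G(x)=\sum_{j<l}|x_j-x_l|$.

**Theorem 5.1.** *If $b$ is uniform, then for all $n,a,M,\eta,\beta^0$ and $k$,*
$$
\|T_{k+1}-T_k\|_1\le G(c_k)-G(c_{k+1}).
$$
*Hence $\Lambda\le G(c_0)\le m-1$. The supremum of $\Lambda$ equals $m-1$, even if $a$ is also required to be uniform.*

Unequal weights change the answer drastically.

**Theorem 5.2.** *Let $\Sigma$ be the set of subset sums of $b$. Every run satisfies $\Lambda\le4|\Sigma|\le2^{m+2}$. For every $m\ge4$ there is an instance with $m$ columns and $\Lambda\ge2^{m-5}$.*

At any fixed resolution, however, the linear bound returns.

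**Theorem 5.3.** *For every run and every integer $u\ge3$, there are matrices $\hat T_k$ with*
$$
\sup_k\|T_k-\hat T_k\|_1\le4/u,\qquad\sum_{k\ge0}\|\hat T_{k+1}-\hat T_k\|_1\le17um .
$$

### 5.2 Bounds Independent of the Problem Size

**Theorem 5.4.** *There are universal constants $C$ and $D_*$ such that the following hold for costs $0\le M\le1$ and $\eta\le1/2$.*

*(a) Every run satisfies $\Lambda\le C\sqrt{\eta^{-1}\log\eta^{-1}}$.*

*(b) If $2\le D\le\eta^{-1}$ and $D_0\le D$, then $\Lambda\le C\sqrt{\eta^{-1}\log D}$.*

*(c) If $D_*\le D\le\eta^{-1}$, there is an instance with squared Euclidean cost, $\beta^0=0$ and $D_0\le D$, for which $\Lambda\ge C^{-1}\sqrt{\eta^{-1}\log D}$.*

Thus (a) and (b) are both sharp. For uniform $b$ we have $D_0\le\log m$, so that $\Lambda=O(\sqrt{\eta^{-1}\log\log m})$ as well.

### 5.3 The Number of Symbolic Analyses

**Theorem 5.5.** *Let $0<\delta\le1$ and $N_\delta=\min\{\Lambda/\delta,\ 578m/\delta^2\}$.*

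*(a) For every run and every budget, the on-demand rule refreshes at most $N_\delta$ times in total.*

*(b) Under the periodic rule, at most $\min\{N_\delta,\ 2SD_0/\delta^2\}$ periods contain an iterate for which the stored pattern is not $\delta$-admissible.*

*(c) If $m$ and $\eta^{-1}$ exceed a universal constant, there is an instance with at most $m$ columns, $n\le3m$ rows and $0\le M\le1$ with the following property. For $K=3n$ and $\delta=1/800$, every sequence of patterns $\Omega_k$ admissible for $T_k$ changes $\Omega(\min\{m,\eta^{-1/2}\})$ times.*

For a uniform target, part (b) says that the periodic rule has only $O(S\delta^{-2}\log m)$ inaccurate periods, however small $\eta$ is. Part (c) applies even to rules that know the whole trajectory in advance.

## 6 Conclusion

The Sinkhorn plan evolves slowly on every instance. Its total movement is bounded independently of $\eta$ for a fixed number of columns, and grows roughly as $\eta^{-1/2}$ when the size is unrestricted. All three worst-case length bounds are sharp, the first exactly and the others up to constants.

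The results concern exact Sinkhorn iterates, and do not cover the quasi-Newton steps of cuRegOT. We do not claim that the dependence on $\delta$ is optimal. The exponential example uses very many rows, so it remains open whether $\Lambda$ is always polynomial in $n+m$.

## A Theoretical Analysis Details

### A.1 Level Sets and Lorenz Curves

Fix one step, with the notation of Section 3.2. For a set $A$ of columns, let $y=\Gamma\mathbf 1_A$ and
$$
f_j(A)=b_j|\mathbf 1_A(j)-y_j|=\sum_lW_{jl}|\mathbf 1_A(j)-\mathbf 1_A(l)|,\qquad F(A)=\sum_jf_j(A).
$$
Since $\Gamma^2\preceq\Gamma$ and $\sum_jb_jy_j=b(A)$,
$$
F(A)=2\langle\mathbf 1_A,(I-\Gamma)\mathbf 1_A\rangle_b\le2\langle\mathbf 1_A,(I-\Gamma^2)\mathbf 1_A\rangle_b=2\sum_jb_jy_j(1-y_j). \tag{6}
$$
Let $A_\theta=\{j:r_j>\theta\}$. Then $r=\int_0^\infty\mathbf 1_{A_\theta}\,d\theta$, and (3) gives
$$
\|T^+-T\|_1\le\int_0^\infty F(A_\theta)\,d\theta. \tag{7}
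$$

For $x\ge0$, let $x^*$ be the nonincreasing function on $[0,\infty)$ that takes the value $x_j$ on an interval of length $b_j$ and vanishes beyond $1$. Its Lorenz curve is
$$
L_x(t)=\int_0^tx^*=\max\{\langle w,x\rangle_b:\ 0\le w\le1,\ \langle w,\mathbf 1\rangle_b\le t\}.
$$
The second formula shows that $L_x(t)$ is sublinear in $x$ and that $L_{\Gamma x}\le L_x$. In particular,
$$
\Delta_A(t):=\min\{t,b(A)\}-L_{\Gamma\mathbf 1_A}(t)\ge0 .
$$
Because $L_r(t)=\int_0^\infty\min\{t,b(A_\theta)\}\,d\theta$, sublinearity gives
$$
\int_0^\infty\Delta_{A_\theta}(t)\,d\theta\le L_r(t)-L_{r^+}(t). \tag{8}
$$

**Lemma A.1.** *If $0\le t_-\le b(A)\le t_+$ and $g=t_+-t_-$, then*
$$
\sum_{j:\,b_j\ge2g}f_j(A)\le4\,[\Delta_A(t_-)+\Delta_A(t_+)].
$$

*Proof.* We have
$$
\Delta_A(t_-)+\Delta_A(t_+)=\int_0^{t_-}(1-y^*)+\int_{t_+}^\infty y^*\ \ge\ \int_{[0,\infty)\setminus[t_-,t_+]}y^*(1-y^*).
$$
If $F(A)\ge g$, then by (6) the last integral is at least $F(A)/2-g/4\ge F(A)/4$.

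Suppose $F(A)<g$, and let $b_j\ge2g$. Then $|\mathbf 1_A(j)-y_j|\le1/2$, so $y_j(1-y_j)\ge|\mathbf 1_A(j)-y_j|/2$. At least half of the interval of column $j$ lies outside $[t_-,t_+]$. This column therefore contributes at least $f_j(A)/4$ to the integral. ∎

### A.2 Proof of the Upper Bounds in Theorems 5.1 and 5.2

**Uniform target.** We first show that
$$
G(\mathbf 1_A)-G(\Gamma\mathbf 1_A)\ge mF(A). \tag{9}
$$
We may assume that $p=|A|$ satisfies $0<p<m$. Let $y=\Gamma\mathbf 1_A$, let $\theta$ be uniform on $(0,1)$, and put
$$
Z=\#\{j:y_j>\theta\}-p,\qquad U=1-2\theta .
$$
Then $\mathbb EZ=0$, and
$$
G(y)=\mathbb E[(p+Z)(m-p-Z)]=G(\mathbf 1_A)-\mathbb EZ^2 .
$$
So (9) is the claim that $d:=mF(A)=\|\mathbf 1_A-y\|_1$ is at most $\mathbb EZ^2$.

Let $B$ index the $p$ largest entries of $y$. Every superlevel set of $y$ contains $B$ or is contained in it, so $\|\mathbf 1_B-y\|_1=\mathbb E|Z|$. If $A=B$, the claim follows because $Z$ is an integer.

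If $A\ne B$, write $y_{(1)}\ge\dots\ge y_{(m)}$ for the sorted entries. Then
$$
d-\mathbb E|Z|=2\Big(\sum_{j\in B}y_j-\sum_{j\in A}y_j\Big)\ge2(y_{(p)}-y_{(p+1)})=2\,\mathbb P(Z=0).
$$
For every integer $z$ and $|v|\le1$,
$$
z^2+|z|+2\cdot\mathbf 1_{z=0}-4zv\ge2-4|v| .
$$
This is clear for $z=0$. Otherwise the difference of the two sides is at least $(|z|-1)(|z|+2-4|v|)\ge0$. Substitute $(Z,U)$ and take expectations. Using $\mathbb E|U|=1/2$ and then (6),
$$
\mathbb EZ^2+d\ \ge\ 4\,\mathbb E[ZU]=4\sum_jy_j(1-y_j)\ \ge\ 2d .
$$
This proves (9).

The function $G$ is a seminorm, and $G(r)=\int_0^\infty G(\mathbf 1_{A_\theta})\,d\theta$. Integrating (9) and using (7) gives $G(r)-G(r^+)\ge m\|T^+-T\|_1$. Since $r=mc$, this is the one-step inequality of Theorem 5.1. Finally, $G(c_0)\le\sum_{j<l}(c_{0,j}+c_{0,l})=m-1$.

**General target.** Lemma A.1 with $t_-=t_+=b(A)$ gives $F(A)\le8\sum_{t\in\Sigma}\Delta_A(t)$. By (7) and (8),
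$$
\|T^+-T\|_1\le8\sum_{t\in\Sigma}[L_r(t)-L_{r^+}(t)].
$$
At every step $t\le L_r(t)\le1$ on $[0,1]$, and $\Sigma$ is symmetric about $1/2$. Hence $\Lambda\le8\sum_{t\in\Sigma}(1-t)=4|\Sigma|$. ∎

### A.3 Cold Trajectories and the Lower Bound in Theorem 5.1

Allow positive weights $a_i,b_j$ that need not sum to one. Row $i$ *occupies* the column that maximizes its score $\beta_j-M_{ij}$. The *load* of a column is the total weight of the rows occupying it.

A *cold trajectory* is a continuous curve $\beta(t)$ on a compact interval, with finitely many linear pieces, such that at all but finitely many times each row has a unique best column, all loads are positive, and
$$
\dot\beta_j(t)=\log\big(b_j/\mathrm{load}_j(t)\big). \tag{10}
$$
Its *traffic* is $\sum_i a_i\cdot(\text{number of column changes of row }i)$. The next lemma is an easy case of the limit studied by Wang (2026).

**Lemma A.2.** *Given a cold trajectory, normalize $a$ and $b$ and start the Sinkhorn algorithm at $\beta(0)$. Then $\liminf_{\eta\to0}\Lambda\ge2\cdot\mathrm{traffic}/\sum_ia_i$.*

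*Proof.* Normalization adds one constant to all velocities in (10), so we may assume that it has been done. We have
$$
\mathcal S(\beta)_j=\eta\log b_j-\eta\log\sum_i\frac{a_ie^{-M_{ij}/\eta}}{\sum_le^{(\beta_l-M_{il})/\eta}}. \tag{11}
$$
This map is order preserving and commutes with adding constants, so it is nonexpansive in $\|\cdot\|_\infty$.

By continuity, at every time each column is a best column of some row. Hence $c(\beta(t))_j\ge\min_ia_i/m$. The defects
$$
\eta^{-1}\|\mathcal S(\beta(k\eta))-\beta((k+1)\eta)\|_\infty
$$
are therefore uniformly bounded. By (10), they tend to zero uniformly outside any neighborhood of the exceptional times. So $\eta$ times their sum tends to zero, and nonexpansiveness gives $\beta^{\lfloor t/\eta\rfloor}\to\beta(t)$.

At a nonexceptional time, $T_{\lfloor t/\eta\rfloor}$ thus converges to the plan that puts each row in its occupied column. Choose one time in each interval between exceptional times and apply the triangle inequality. ∎

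We will use the following **routing observation**. Suppose that $\dot\beta_{j_0}<\dots<\dot\beta_{j_p}$ at all times, and let $t_1<\dots<t_p$. Give a row costs satisfying
$$
M_{ij_\nu}-M_{ij_{\nu-1}}=\beta_{j_\nu}(t_\nu)-\beta_{j_{\nu-1}}(t_\nu),
$$
and sufficiently large costs elsewhere. It prefers $j_\nu$ to $j_{\nu-1}$ exactly when $t>t_\nu$. So it visits $j_0,\dots,j_p$ in order, switching at the prescribed times.

**The lower bound.** Give all rows and columns unit weight. Column $j$ holds $m+1-j$ stationary rows, and $N$ mobile rows start in column $1$. Let $n_j$ count the mobile rows in column $j$. At times $1,2,\dots$, choose some $j$ with $n_j\ge n_{j+1}+2$ and move one mobile row from $j$ to $j+1$. Continue until no such $j$ exists.

These moves preserve $n_1\ge\dots\ge n_m$, so the loads always decrease strictly in $j$. The curve defined by (10) then has $\dot\beta_1<\dots<\dot\beta_m$, and routing makes it a cold trajectory. At the end $n_j=N/m+O(m)$, so the traffic is
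$$
\sum_j(j-1)n_j=N(m-1)/2+O(m^3).
$$
The total row weight is $N+O(m^2)$. Lemma A.2 and $N\to\infty$ give $\sup\Lambda\ge m-1$. ∎

### A.4 Proof of the Lower Bound in Theorem 5.2

We repeatedly add a very light column through which every existing transfer must pass. Each addition doubles the traffic.

A *schedule* consists of columns with weights $b_j>0$ and signs $\xi_j=\pm1$, rows of a common weight $\mu$ and total weight $1$, costs $M_{ij}$, and a continuous curve $\beta$ on $[0,1]$ with finitely many linear pieces. We require three properties.

- **(H1)** Each row has a unique best column, except at finitely many *events* in $(0,1)$. At an event exactly one row is tied, between exactly two columns $j,l$, and it moves from $j$ to $l$. Moreover $\xi_j\ne\xi_l$, and both one-sided derivatives of $\beta_j$ are smaller than both of $\beta_l$.
- **(H2)** At an event, the moving row is the unique minimizer of the best score $\max_j(\beta_j-M_{ij})$ over $i$.
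- **(H3)** The *ballast* $e_j(t)=b_je^{-\dot\beta_j(t)}-\mathrm{load}_j(t)$ is a positive step function.

The ballast is the extra load needed for (10) to hold. The *fuel* of a schedule is the sum over $j$ of the initial value and the total variation of $e_j$.

To start, take one row, two columns of opposite signs with $b=(1,4)$, and constant ballast $1/2$ in each. Let the row move from column $1$ to column $2$ at time $1/2$. The velocities are $\log\frac23$ and then $\log2$ for column $1$, and $\log8$ and then $\log\frac83$ for column $2$. With costs given by routing, this is a schedule of traffic $1$ and fuel $1$.

**Lemma A.3.** *Given a schedule with positive traffic, there is a schedule with one more column, twice the traffic, and an arbitrarily small increase in fuel.*

*Proof.* Let $N=2q+1$ be large and $\epsilon=N^{-2}$. Implied constants depend only on the given schedule.

Replace each row $i$ by copies $(i,s)$, $s=-q,\dots,q$, of weight $\mu/N$ and with costs $M_{ij}-\epsilon s\xi_j$. Add a column $*$ with cost $0$ for all copies and weight $b_*=\mu/(N\theta)$. The constant $\theta>0$ is chosen below, independently of $N$.

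*Step 1: the old columns.* Around the event times $t_0$, fix disjoint windows $[t_0-\tau,t_0+\tau]\subset(0,1)$ such that $\beta$ is linear on each half of each window. We alter an old potential only in windows of events involving its column.

Consider an event at which row $i$ moves from $j$ to $l$. After relabeling $s\to-s$ if necessary, assume $\xi_j=1$ and $\xi_l=-1$. Write $\sigma_j=\beta_j-M_{ij}$ and $\sigma_l=\beta_l-M_{il}$. Follow the old curve until the time $t^-$ at which $\sigma_l-\sigma_j=-1/N$. A *passage* then begins, and it ends at the time $t^+$ at which $\sigma_l-\sigma_j=1/N$.

During the passage set
$$
e^{-\dot\beta_j}=(1-x)\,e^{-\dot\beta_j^{\rm old}(t_0-)}+x\,e^{-\dot\beta_j^{\rm old}(t_0+)},
$$
where $x$ is the fraction of copies of $i$ that have left $j$. Define $\dot\beta_l$ in the same way, using the fraction that have reached $l$. Step 2 shows that both fractions increase from $0$ to $1$ before $t^+$. Both ballasts thus move monotonically between their old values. By (H1), $\dot\beta_l-\dot\beta_j\ge g$ for a constant $g>0$, so $t^\pm=t_0+O(1/N)$.

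After $t^+$, join $\beta_j$ and $\beta_l$ linearly to their old values at $t_0+\tau$. These slopes differ from the old post-event slopes by $O(1/N)$. Hence the old ballasts stay positive, their fuel grows by $O(1/N)$, and the potentials change by $O(1/N)$. Also, $\sigma_l-\sigma_j$ increases throughout the window. Since $2\epsilon q<1/N$, for large $N$ no copy is tied between best old columns outside its own passages.

*Step 2: the new column during a passage.* Put $X=\beta_*-\sigma_j$ and $Y=\sigma_l-\beta_*$. Start with
$$
X(t^-)=-\epsilon(q+\tfrac13),\qquad Y(t^-)=-\epsilon(q+\tfrac23),
$$
which is consistent with $X+Y=-1/N$. Relative to $\beta_*$, copy $s$ has scores $\epsilon s-X$, $0$ and $Y-\epsilon s$ in columns $j$, $*$ and $l$. All other columns are worse by a constant. As long as $Y<X$, the copy therefore occupies
$$
j\ \text{ if }\epsilon s>X,\qquad *\ \text{ if }Y<\epsilon s<X,\qquad l\ \text{ if }\epsilon s<Y.
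$$

Let $\bar v=(\dot\beta_j+\dot\beta_l)/2$, and give $*$ the ballast $b_*(e^{-\bar v}-\theta/2)$. Thus
$$
e^{-\dot\beta_*}=\begin{cases}e^{-\bar v}-\theta/2&\text{if $*$ is empty},\\ e^{-\bar v}+\theta/2&\text{if $*$ holds one copy}.\end{cases}
$$
Choose $\theta$ so small that, in every passage, this ballast is positive and $|\dot\beta_*-\bar v|\le g/4$. Then $\dot X,\dot Y\ge g/4$. Moreover, $\dot X-\dot Y=2(\dot\beta_*-\bar v)$ is positive when $*$ is empty and negative when it is occupied.

While $*$ is empty, $X$ therefore reaches the next level $\epsilon s$ first, and at that moment $\epsilon(s-1)<Y<\epsilon s$. While $*$ holds copy $s$, the gap $X-Y<\epsilon$ shrinks. So $Y$ reaches $\epsilon s$ at a moment when $\epsilon s<X<\epsilon(s+1)$. By induction the copies pass through $*$ one at a time, with $0<X-Y<\epsilon$ at every new event. At the last exit $X+Y<\epsilon N=1/N$. This exit therefore precedes $t^+$, and $Y(t^+)>\epsilon q$.

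The velocity condition in (H1) holds because $\dot X,\dot Y\ge g/4$, while $\dot\beta_j$ and $\dot\beta_l$ jump by $O(1/N)$. For (H2), the best score of copy $s$ is $\beta_*+\operatorname{dist}(\epsilon s,[Y,X])$. At an event this equals $\beta_*$ only for the moving copy. Copies of other rows have larger best scores by the old (H2), since all perturbations are $O(1/N)$.

*Step 3: the new column between passages.* Using the modified potentials and the old costs, put
$$
\phi(t)=\min_i\max_{j\text{ old}}(\beta_j(t)-M_{ij}).
$$
By the old (H2), $\phi-\beta_*$ equals $-X$ at $t^-$ and $Y$ at $t^+$. Both values lie in $(\epsilon q,1/N)$. Interpolate $\phi-\beta_*$ linearly between passages, and keep it constant before the first and after the last. Every copy has an old score of at least $\phi-\epsilon q>\beta_*$, so $*$ stays empty at these times.

Outside the passages, $\beta_*$ has $O(1)$ linear pieces with slopes $O(1)$. Within each passage, $\bar v$ is bounded and has variation $O(1)$. The fuel of $*$ is therefore $O(b_*)=O(1/N)$.

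Finally, give $*$ the sign $-1$ and every old column the sign $+1$. We have obtained a schedule in which every move $j\to l$ has become $j\to*\to l$. ∎

Apply the lemma $m-4$ times. This gives a schedule with $m-2$ columns, traffic $2^{m-4}$, and fuel at most $3/2$. It remains to supply the ballast by actual rows.

Cutting each $e_j$ into horizontal layers writes it as a finite sum of functions $w\mathbf 1_{(t_1,t_2)}$ with $w>0$. The sum of all the weights $w$ is at most the fuel. Add two columns, a source and a sink, each holding a stationary row of weight $1/4$. For each layer of $e_j$, add a row of weight $w$ that occupies the source before $t_1$, column $j$ during $(t_1,t_2)$, and the sink after $t_2$.

Define the two new potentials by (10). Their loads lie in $[1/4,2]$. A sufficiently small source weight and a sufficiently large sink weight thus make them the slowest and the fastest column at all times. Routing supplies the costs of the new rows. The rows of the schedule receive large costs at the source and the sink.

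The result is a cold trajectory with $m$ columns, total row weight at most $3$, and traffic at least $2^{m-4}$. Lemma A.2 gives $\Lambda\ge2^{m-5}$ for small $\eta$. ∎

### A.5 Proof of Theorem 5.3

Order the columns so that $b_1\le\dots\le b_m$, and let $B_j=b_1+\dots+b_j$ with $B_0=0$. Divide each interval $[uB_{j-1},uB_j]$ into $2u$ cells of length $b_j/2$. Let $\Phi(r)$ be the sum of $L_r(t)$ over the resulting grid points, so that $0\le\Phi\le2um$.

At each step define
$$
\lambda_j=\frac{L_r(uB_j)-L_r(uB_j/2)}{uB_j/2}.
$$
For a positive vector $x$, put $R_\tau(x)=(1-\tau/\|x\|_1)_+\,x$. We take $\hat T_{\cdot j}=R_{2b_j\lambda_j}(T_{\cdot j})$.

**Approximation.** The number $\lambda_j$ is the average of $r^*$ over $[uB_j/2,uB_j]$. Since $r^*$ is nonincreasing and has integral one,
$$
\|T-\hat T\|_1\le2\sum_jb_j\lambda_j\le2\sum_j\int_{B_{j-1}}^{B_j}r^*(ut/2)\,dt\le4/u .
$$

**Dissipation above the thresholds.** If $\theta\ge\lambda_j$, then $b(A_\theta)\le uB_j$, since otherwise $r^*>\theta$ on $[0,uB_j]$. So the leftmost cell containing $b(A_\theta)$ has length at most $b_j/2$ for every $j$ with $\lambda_j\le\theta$. Apply Lemma A.1 to that cell, integrate over $\theta$, and use (8). With $\vee$ denoting the maximum, this gives
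$$
\sum_jV_j\le4[\Phi(r)-\Phi(r^+)],\qquad V_j:=\int_{\lambda_j}^\infty f_j(A_\theta)\,d\theta=\sum_lW_{jl}\,|r_j\vee\lambda_j-r_l\vee\lambda_j| . \tag{12}
$$

**Movement at a fixed threshold.** Where $\|x\|_1>\tau$, the Jacobian of $R_\tau$ is the column-stochastic matrix
$$
(1-\tau/\|x\|_1)I+\tau x\mathbf 1^\top/\|x\|_1^2 .
$$
Hence $R_\tau$ is $1$-Lipschitz in $\ell_1$ on positive vectors. We claim that, for $\tau=2b_j\lambda_j$,
$$
\|R_\tau(T^+_{\cdot j})-R_\tau(T_{\cdot j})\|_1\le2V_j. \tag{13}
$$
If $r_j\ge2\lambda_j$, then $|r_j-r_l|\le2|r_j-r_l\vee\lambda_j|$ for all $l$, and (13) follows from (3). If $r_j<2\lambda_j$, then $R_\tau(T_{\cdot j})=0$, and the left side of (13) equals
$$
b_j(r^+_j-2\lambda_j)_+\le\sum_lW_{jl}(r_l-2\lambda_j)_+\le V_j .
$$
By (12) and (13), these movements sum to at most $16um$ over all columns and steps.

**Movement of the thresholds.** We have $\|R_\tau(x)-R_{\tau'}(x)\|_1\le|\tau-\tau'|$. Each value $L_r(t)$ lies in $[0,1]$ and is nonincreasing along the run. The total variation of $2b_j\lambda_j$ is therefore at most $8b_j/(uB_j)\le8/u$. Altogether, the length of $(\hat T_k)$ is at most $16um+8m/u\le17um$. ∎

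### A.6 Proof of Theorem 5.4(a) and (b)

Let $R=1/\eta$ and $d_k=\|T_{k+1}-T_k\|_1$. The convex function
$$
\Psi(\beta)=\sum_ia_i\log\sum_je^{(\beta_j-M_{ij})/\eta}-b^\top\beta/\eta
$$
has gradient $R(c(\beta)-b)$, and it has a minimizer $\beta^*=\mathcal S(\beta^*)$. Put $\psi_k=\Psi(\beta^k)-\Psi(\beta^*)$. Direct substitution gives
$$
\psi_k-\psi_{k+1}=\mathrm{KL}(b\|c_k)+\mathrm{KL}(a\|\rho_k). \tag{14}
$$

By (11), $\mathcal S(\beta)-\eta\log b$ has oscillation at most $1$. Thus $\beta^k-\beta^*$ has oscillation at most $2$ for $k\ge1$, and convexity gives $\psi_k\le R\|c_k-b\|_1$. By (14) and Pinsker's inequality, $\psi_k-\psi_{k+1}\ge\psi_k^2/(2R^2)$. Consequently,
$$
\psi_1\le2R,\qquad\psi_p\le2R^2/(p-1)\quad(p\ge2).
$$

By (4) and (14), $\sum_{k>l}d_k^2\le2D_{l+1}\le2(\psi_l-\psi_{l+1})$. Summing over $l\ge p$ yields
$$
\sum_{k>p}(k-p)\,d_k^2\le2\psi_p. \tag{15}
$$

Let $N_0=\lceil R/D\rceil$ and $N=\lceil R\rceil$, where $D=R$ in part (a). We apply the Cauchy–Schwarz inequality on three ranges.

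- For $k\le N_0$, in part (b), (4) bounds the sum of the $d_k$ by $\sqrt{2(N_0+1)D}\le\sqrt{6R}$. In part (a), $N_0=1$ and the sum is at most $4$.
- For $N_0<k\le2N$, (15) with $p=1$ bounds the sum by
$$
\Big(4R\sum_{N_0<k\le2N}\frac1{k-1}\Big)^{1/2}\le2\sqrt{R(1+\log(3D))}.
$$
- For $p\ge2$, (15) gives $\sum_{2p<k\le4p}d_k\le2\sqrt{\psi_p}\le4R/\sqrt p$. Taking $p=N,2N,4N,\dots$ bounds the sum over $k>2N$ by $14\sqrt R$.

Adding the three bounds proves both statements. ∎

### A.7 Proof of Theorem 5.4(c)

We first build a one-dimensional plan that slides a long distance at an adjustable speed.

Let $\ell$ be a multiple of $8$ exceeding a large universal constant, and let $q\ge1$ be an integer. The rows are $i=-q\ell,\dots,2q\ell$, so $n=3q\ell+1$, and $a$ is uniform. The columns are $j=0,\dots,\ell$, and we call $1,\dots,\ell-1$ *interior*. Set
$$
M_{ij}/\eta=(i/q-j)^2/2\le2\ell^2,\qquad\beta^0=0,\qquad\omega=c(0),\qquad b_j\propto\omega_je^{j/q}.
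$$
Then $D_0\le\ell/q$.

**Lemma A.4.** *If $q\le10^{-7}\ell$, then $\sum_{q\ell/8\le k<q\ell/4}\|T_{k+1}-T_k\|_1\ge\ell/6400$.*

*Proof. Step 1: the initial marginal.* We have
$$
\omega_0,\ \omega_\ell\ge\frac16,\qquad\frac q{4n}\le\omega_j\le\frac{5q}n\quad(j\text{ interior}). \tag{16}
$$
Indeed, each row $i\le0$ gives column $0$ a fraction at least $1/\sum_{z\ge0}e^{-z^2/2}\ge1/2$ of its mass, and column $\ell$ is symmetric. At least $q$ rows satisfy $|i/q-j|\le1/2$, and each gives column $j$ a fraction at least $e^{-1/8}/(1+\sqrt{2\pi})\ge1/4$. Comparison with a neighboring column bounds the fraction of any row by $e^{1/2-|i/q-j|}$. These bounds sum to at most $e^{1/2}(1+2q)\le5q$.

*Step 2: each step is an averaging followed by a shift.* Let $\tilde T_k$ be the plan obtained from $T_k$ by one Sinkhorn step with target $\omega$ in place of $b$, and let $\tilde c_k$ be its column sums. Its rows are $\tilde p_k(\cdot\mid i)/n$, where
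$$
\tilde p_k(j\mid i)\propto w_je^{ij/q}
$$
for some positive vector $w$ depending on $k$. This formula makes sense for every integer $i$. By the choice of $b$, row $i$ of $T_{k+1}$ is $\tilde p_k(\cdot\mid i+1)/n$. In particular,
$$
c_{k+1}-\tilde c_k=\frac1n\big[\tilde p_k(\cdot\mid2q\ell+1)-\tilde p_k(\cdot\mid-q\ell)\big]. \tag{17}
$$

*Step 3: the marginal stays comparable to $\omega$.* Put $t=q\ell/4$, $h_k=c_k/\omega$ and $\tilde h_k=\tilde c_k/\omega$. We prove by induction that
$$
\|h_k-1\|_\infty\le6k/n\le1/2\qquad(k\le t). \tag{18}
$$
This holds at $k=0$. If it holds at $k$, then $\tilde h_k$ obeys the same bound, because by (2) its entries are averages of those of $h_k$.

So $\tilde c_{k,\ell}\ge1/12$, and at least $n/24$ rows have $\tilde p_k(\ell\mid i)\ge1/24$. The odds of column $\ell$ grow by a factor of at least $e^{1/q}$ from each row to the next. The same argument applies to column $0$ in the opposite direction. Hence
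$$
1-\tilde p_k(\ell\mid2q\ell+1)\le\zeta,\qquad1-\tilde p_k(0\mid-q\ell)\le\zeta,\qquad\zeta:=23e^{1-\ell/8}. \tag{19}
$$
By (16), (17) and (19), $|h_{k+1}-\tilde h_k|$ is at most $6/n$ on the two end columns, and at most $4\zeta/q\le6/n$ on interior columns. This completes the induction.

*Step 4: averaging moves the plan little.* Let $\varepsilon_k=\|\tilde T_k-T_k\|_1$ and $\chi(h)=\sum_j\omega_j(h_j-1)^2$. Apply Section 3.2 with target $\omega$. By (2) and the Cauchy–Schwarz inequality,
$$
\varepsilon_k^2\le\langle h_k,(I-\Gamma)h_k\rangle_\omega\le\langle h_k,(I-\Gamma^2)h_k\rangle_\omega=\chi(h_k)-\chi(\tilde h_k).
$$
Step 3 gives $\chi(h_{k+1})\le\chi(\tilde h_k)+6/n$ for $k<t$. Since $\chi(h_0)=0$,
$$
\sum_{k<t}\varepsilon_k^2\le6t/n\le1/2. \tag{20}
$$

*Step 5: shifting moves the plan much more.* Let $p$ denote the row laws of either $T_k$ or $\tilde T_k$, with $k\le t$. For every interior $j$ we claim that
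$$
p_{\max}:=\max_{-q\ell\le i\le2q\ell}p(j\mid i)\ge1/128. \tag{21}
$$
Write $1/p(j\mid i)=1+U_i+V_i$, where $U_i$ collects the columns above $j$ and $V_i$ those below. Then $U_{i+1}\ge e^{1/q}U_i$ and $V_{i-1}\ge e^{1/q}V_i$. If $p_{\max}\le1/2$, every row has $\max\{U_i,V_i\}\ge1/(4p_{\max})$. Summing two geometric series gives
$$
\sum_ip(j\mid i)\le\frac{8p_{\max}}{1-e^{-1/q}}\le16q\,p_{\max}.
$$
The left side is at least $q/8$ by (16) and Step 3. This proves (21).

By (19) and (21),
$$
\|T_{k+1}-\tilde T_k\|_1=\frac1n\sum_{i,j}|\tilde p_k(j\mid i+1)-\tilde p_k(j\mid i)|\ge\frac{\ell-1}n\Big(\frac1{128}-\zeta\Big)\ge\frac1{400q}.
$$
Combining this with (20),
$$
\sum_{t/2\le k<t}\|T_{k+1}-T_k\|_1\ge\frac\ell{3200}-\frac{\sqrt{q\ell}}4\ge\frac\ell{6400}.\qquad\blacksquare
$$

**Combining time scales.** Let $d=\lfloor\frac14\log_2D\rfloor$, and let $\ell$ be the largest multiple of $8$ with $2d\ell^2\le\eta^{-1}$. Put
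$$
q_\nu=2^\nu\lceil2\ell/D\rceil,\qquad\nu=0,\dots,d-1 .
$$
Since $\eta^{-1}\ge D$, we have $\ell=\Omega(\sqrt{D/\log D})$. Thus $q_\nu/\ell\le D^{1/4}(2/D+1/\ell)\le10^{-7}$ once $D_*$ is large enough.

Take the product of the $d$ instances with parameters $(\ell,q_\nu)$, multiplying the marginals and adding the costs. The cost is a squared Euclidean distance with values in $[0,1]$, and $D_0\le\sum_\nu\ell/q_\nu\le D$.

Row and column normalization commute with tensor products, so each plan is the product of the factor plans. Marginalization contracts $\ell_1$ distances, so each step of the product is at least as long as the corresponding step of any factor. The time windows $[q_\nu\ell/8,q_\nu\ell/4)$ are disjoint. Lemma A.4 therefore gives
$$
\Lambda\ge d\ell/6400=\Omega\big(\sqrt{\eta^{-1}\log D}\big).\qquad\blacksquare
$$

### A.8 Proof of Theorem 5.5

**Parts (a) and (b).** By (1), each on-demand refresh yields an index interval $[k,k']$ with $\|T_{k'}-T_k\|_1>\delta$. So does each inaccurate period of the periodic rule. Under either rule these intervals have disjoint interiors, so there are at most $\Lambda/\delta$ of them.

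Now apply Theorem 5.3 with $u=\lceil16/\delta\rceil\le17/\delta$. On each such interval $\hat T$ moves by at least $\delta-8/u\ge\delta/2$. Their number is therefore at most $34um/\delta\le578m/\delta^2$.

Finally, by (5), $D_k$ decreases by more than $\delta^2/(2S)$ during an inaccurate period. There are thus at most $2SD_0/\delta^2$ such periods.

**Part (c).** Use the one-dimensional instance of Section A.7 with $q=1$. Let $\ell$ be the largest multiple of $8$ with $\ell+1\le m$ and $2\ell^2\le\eta^{-1}$, and let $t=\ell/4$.

Within the budget $3n$, one can keep both end columns and the largest entry of each interior column. By (21), for $k\le t$ these interior entries have total mass at least $(\ell-1)/(128n)\ge1/400$. Every $1/800$-admissible pattern must therefore capture interior mass at least $1/800$.

Let $X_k$ be the interior part of $T_k$, extended by zero to all $i\in\mathbb Z$, and let $(\sigma X)_{ij}=X_{i+1,j}$. By Step 2 of Lemma A.4 and (20),
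$$
\|X_{k+1}-\sigma X_k\|_1\le\varepsilon'_k:=\varepsilon_k+2/n,\qquad\sum_{k<t}\varepsilon'_k=O(\sqrt\ell).
$$
By (16) and (18), each column of $X_k$ has mass at most $7.5/n$. Hence any pattern of size at most $3n$ satisfies $\sum_{l\ge0}(\sigma^lX_k)(\Omega)\le23$.

Split the first $t$ iterates into blocks of length $w=40000$, discarding any remainder. If one pattern $\Omega$ is admissible throughout the block starting at $k$, then
$$
50=\frac w{800}\le\sum_{l<w}X_{k+l}(\Omega)\le23+w\sum_{l<w}\varepsilon'_{k+l}.
$$
Only $O(\sqrt\ell)$ blocks can satisfy this inequality. The pattern must change inside each of the remaining $\lfloor t/w\rfloor-O(\sqrt\ell)=\Omega(\ell)$ blocks, and $\ell=\Theta(\min\{m,\eta^{-1/2}\})$. ∎
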